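# Tight Bounds for Defending Beacon Services Against All Membership Inference Attacks in the Independent-SNV Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Beacon services report whether an allele occurs in a private genomic dataset, and they are commonly protected by flipping some of their responses. Optimization-based defenses need very few flips, but their guarantees concern one particular test. We determine, up to constant factors, how many flips are needed against *every* membership inference attack.

We use the standard model of $n$ individuals and $m$ independent variants, with frequencies drawn from a known spectrum whose density is of order $p^{a-1}$ near zero. We assume $m\ge n^{a+3/2+\gamma}$ for a fixed $\gamma>0$. The attacker holds $r\ge1$ reference genomes of non-members, which the defender has not seen. If $Z$ is the expected number of truthful negative responses, then keeping the attacker's advantage below any fixed $\alpha\in(0,1)$ takes
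$$\Theta\!\left(Z\sqrt{\frac{\rho}{n\log(en/\rho)}}\right),\qquad \rho=\min\{r^2,\ r\log m,\ n\},$$
flips in expectation. Answering "yes" to every query costs $Z$ flips, and $o(Z)$ flips suffice exactly when $r=o(\max\{\sqrt n,\ n/\log m\})$. The upper bound is achieved online, without authentication and without knowledge of the individual allele frequencies. The lower bound is an explicit attack that succeeds even if the defender knows these frequencies. In contrast, masking alone requires $\Omega(Z)$ masked responses for every $r$.

## 1 Introduction

A clinician who finds an unfamiliar variant in a patient often wants to know whether any other institution has seen it. A *Beacon* answers this question with a single bit. Although one bit says little, a genome contains many rare alleles, and a truthful Beacon confirms all the alleles of its members. Shringarpure and Bustamante [14] showed that this lets an attacker who holds a person's genome decide whether that person is in the dataset.

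The usual remedy is to flip some responses [11, 19]. Venkatesaramani, Wan, Malin and Vorobeychik [16] turned this remedy into an optimization problem: flip as few responses as possible, subject to every member passing a likelihood ratio test (LRT). Their algorithms, which build on set cover, need remarkably few flips. They close with two concerns. A different attack might defeat their defenses, and masking responses might cost more utility than flipping them. Behind both concerns lies a basic question. How many responses must a Beacon change if the attacker may use any test at all?

We answer this question in the standard model, in which variants are independent and their frequencies follow a Beta-like spectrum, when the number of variants is at least a fixed power of the number of members. The answer depends on the number $r$ of reference genomes that the attacker holds. We measure it against $Z$, the cost of the useless Beacon that always says "yes". Against one reference genome, the optimal number of flips is of order $Z/\sqrt{n\log n}$. Up to logarithmic factors, it then grows linearly in $r$ until $r\approx\log m$, and as $\sqrt r$ afterwards. It reaches order $Z$ when $r\approx\max\{\sqrt n,\ n/\log m\}$.

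Our lower bound is a single attack that works against all defenses with too few flips. It defeats the set cover defense of [16] with one reference genome. When the attacker knows the allele frequencies, as the LRT assumes, no private defense improves on the useless Beacon by more than a constant factor.

Our upper bound shows that the central idea of [16], that one flip can protect many people, nevertheless survives against arbitrary attackers with smaller panels. The defense leaves every truthful "no" in place. It cancels the evidence that these responses carry by flipping a much smaller number of more common variants. To calibrate the flips, it either uses an outside control cohort or leaves a small fraction of the members unprotected. With controls, polynomially many variants and $r\le n^{1-\varepsilon}$, a similar defense protects against attackers whose genomes may include any number of members.

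## 2 Preliminaries

### 2.1 The Beacon Services

Let $B$ be the set of $n$ individuals in the Beacon, and consider $m$ single nucleotide variants (SNVs). As in [16], $d_{ij}=1$ if individual $i$ carries the alternate allele at SNV $j$, and $d_{ij}=0$ otherwise. Put $N_j=\sum_{i\in B}d_{ij}$. The truthful response is $x_j=\mathbf 1\{N_j\ge1\}$.

A *defense* is a randomized algorithm that releases a vector $\tilde x\in\{0,1\}^m$. Its set of flips is $F=\{j:\tilde x_j\ne x_j\}$. We do not model sequencing errors.

### 2.2 The Population Model

The carrier frequencies $p_1,\dots,p_m$ are drawn independently from a distribution $\nu$ on $[0,1]$, called the *spectrum*. Given the frequencies, all bits of all genomes are independent, and bit $j$ is Bernoulli$(p_j)$. We assume throughout that there are $a>0$, $p_0\in(0,1/2]$ and $c_\nu,C_\nu>0$ such that
$$\text{on }[0,p_0],\ \nu\text{ has a density between }c_\nu p^{a-1}\text{ and }C_\nu p^{a-1}.\tag{1}$$
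This includes the model of [14, 16], in which the allele frequency $f$ has a Beta distribution and $p=1-(1-f)^2$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\nu$ and on parameters declared fixed. We write $\asymp$ for equality up to such constants. Logarithms are natural, $n$ is sufficiently large, and $o(1)$ refers to $n\to\infty$.

By (1), for fixed $b\ge0$ and all $t\ge1$,
$$\mathbb E[p^be^{-tp}]\le Ct^{-a-b},\qquad \nu\big([\tfrac1{2n},\tfrac1n]\big)\ge cn^{-a}.\tag{2}$$
In particular, the expected number of truthful negative responses is
$$Z=m\,\mathbb E(1-p)^n\asymp mn^{-a}.$$

## 3 Threat Models

### 3.1 The Attacker's Knowledge

Call a genome *fresh* if, given the frequencies, it is drawn from the population independently of everything else. In particular, the defender does not see it.

The attacker knows $\nu$ and the defense algorithm, but not the defense's random choices. It receives $\tilde x$, a target genome $g$, and a *panel* of $r$ fresh genomes. It may apply any test, with no computational restriction. We write $r=\infty$ for an attacker who knows $p_1,\dots,p_m$ and can therefore sample panels of any size.

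The *true positive rate* is the probability that the attacker claims membership when $g$ is a uniformly random member of $B$. The *false positive rate* is the same probability when $g$ is fresh. Their difference is the attacker's *advantage*. All probabilities include the draw of the frequencies and the genomes.

### 3.2 The Defender's Knowledge

We consider three kinds of defender, all of whom know $\nu$ and $r$. An *unaided* defender sees only the members' genomes. A defender *with controls* also holds $n$ further genomes from the population. An *informed* defender sees the members' genomes and all the frequencies. Each kind can simulate the previous one.

### 3.3 Query Process

Three forms of access are distinguished in [16]: batch, authenticated online, and unauthenticated online. We prove the lower bound in the batch setting, where all $m$ responses are chosen together. It therefore also applies to the responses given to an online user who asks all $m$ queries.

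Our defense answers each query without looking at any other SNV, and it remains private when all of $\tilde x$ is revealed. It therefore works under all three forms of access.

## 4 Privacy and Utility Goals

We keep the utility measure of [16], but require privacy against every test.

**Definition 4.1.** A defense is *$(r,\alpha)$-private* if every attacker with a panel of size $r$ has advantage at most $\alpha$. We write $\mathrm{OPT}(r,\alpha)$ for the infimum of $\mathbb E|F|$ over $(r,\alpha)$-private defenses.

Always answering "yes" shows that $\mathrm{OPT}(r,\alpha)\le Z$. Define
$$\rho=\min\{r^2,\ r\log m,\ n\},\qquad \Phi(t)=\sqrt{\frac{t}{\log(e/t)}}\quad(0<t\le1).$$
The function $\Phi$ is increasing and $\Phi(1)=1$. Changing $t$ by a constant factor changes $\Phi(t)$ by at most a constant factor. Our main result is the following.

**Theorem 4.2.** *Fix a spectrum satisfying (1), $\alpha\in(0,1)$ and $\gamma>0$. For all sufficiently large $n$, all $m\ge n^{a+3/2+\gamma}$ and all $1\le r\le\infty$,*
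$$c\,Z\,\Phi(\rho/n)\ \le\ \mathrm{OPT}(r,\alpha)\ \le\ C\,Z\,\Phi(\rho/n).$$
*This holds for each of the three kinds of defender. In particular, $\mathrm{OPT}(r,\alpha)=o(Z)$ if and only if $r=o(\max\{\sqrt n,\ n/\log m\})$.*

The lower bound is proved in Section 5 and the upper bound in Section 6. For a sense of scale, the experiments in [16] have $n=400$ and $m\approx n^{2.35}$.

The following informal calculation explains the formula. A non-member carries about $Z/n$ alleles that the Beacon lacks, while a member carries none. This is the gap that the defender must close. Flipping a "yes" at SNV $j$ closes it by $N_j/n-p_j$ on average. This quantity is typically of size $\sqrt{p_j/n}$, so flips of common variants are the most effective.

However, the attacker can use the panel to discount common variants. It turns out that frequencies above $1/\rho$ can be discounted, and lower ones cannot. The defender should therefore flip variants with $p_j\approx1/\rho$, gaining $1/\sqrt{\rho n}$ per flip. Choosing SNVs with unusually large deviations gains a further factor $\sqrt{\log(en/\rho)}$.

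## 5 The Batch Setting

### 5.1 An Attack on All Defenses with Few Flips

Following Dwork et al. [4], our attack compares the target with one reference genome. It uses the rest of the panel to weight the SNVs. The weights may be negative. Their expectation is bounded below by a constant at very rare variants and decays once $p>1/\rho$.

If $r>n$, replace $r$ by $n$, which does not change $\rho$. Set
$$\beta=\frac{\gamma}{a+3/2+\gamma},\qquad s=\Big\lfloor\frac{r-1}2\Big\rfloor,\qquad D=\min\Big\{s+1,\ 1+\big\lfloor\tfrac14\sqrt{\beta s\log m}\big\rfloor,\ \lfloor\sqrt n\rfloor\Big\}.$$
Then $D^2\asymp\rho$. The Fejér kernel defines a polynomial $P(p)=\sum_lP_lp^l$ of degree $D-1$ by
$$P(\sin^2t)=\Big(\frac{\sin Dt}{D\sin t}\Big)^2.$$
Its unbiased estimator from $z\sim\mathrm{Bin}(s,p)$ is $\hat P(z)=\sum_lP_l\binom zl/\binom sl$.

> **Algorithm 1: Polynomial Weight Attack**
>
> **Input:** Responses $\tilde x$, a target $g$, and the panel.
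>
> 1. Take from the panel one genome $g'$ and two further disjoint groups of $s$ genomes. Let $z_j$ and $z'_j$ be their carrier counts at SNV $j$.
> 2. Set $W_j=\hat P(z_j)\mathbf 1\{z'_j=0\}$ and $Y_j=\mathbf 1\{\tilde x_j=0\}(g'_j-g_j)W_j$.
> 3. Claim membership if $\sum_jY_j>\big(2\log m\sum_jY_j^2\big)^{1/2}$.

**Theorem 5.1.** *Fix $\gamma>0$ and $\varepsilon\in(0,1)$, and let $m\ge n^{a+3/2+\gamma}$ and $1\le r\le\infty$. Algorithm 1 has false positive rate at most $1/m$ against every defense. There is $c>0$ such that its true positive rate is at least $1-\varepsilon$ against every informed defense with $\mathbb E|F|\le cZ\Phi(\rho/n)$.*

The proof is in Appendix B. Its main step shows that, with high probability, no small set of flips can substantially lower the expected scores of many members. Taking $\varepsilon=(1-\alpha)/2$ gives the lower bound in Theorem 4.2.

**Corollary 5.2.** *Let $m\ge n^{a+3/2+\gamma}$.*

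1. *Against any defense that flips at most $n$ responses, an attacker with one reference genome has advantage $1-o(1)$. This includes the Greedy Min Beacon Cover algorithm of [16].*
2. *Any defense that is $(\varepsilon_0,\delta_0)$-differentially private with respect to replacing one genome, for fixed $\varepsilon_0$ and $\delta_0<1$, has $\mathbb E|F|\ge cZ$.*

*Proof.* For the first part, $Z\Phi(1/n)\ge cn^{1+\gamma}/\sqrt{\log n}$, so Theorem 5.1 applies with every fixed $\varepsilon$. The greedy cover uses at most $n$ flips, since each flip covers a new member.

For the second part, differential privacy relates the two rates by $1-\mathrm{FPR}\le e^{\varepsilon_0}(1-\mathrm{TPR})+\delta_0$. Now apply Theorem 5.1 with $r=\infty$ and $\varepsilon=e^{-\varepsilon_0}(1-\delta_0)/2$. ∎

### 5.2 Masking

A Beacon may also *mask* a query by refusing to answer it [17]. The attacker can read every masked response as "yes". Theorem 5.1 therefore also bounds the total number of flips and masks, so allowing masks does not change the order of the optimum. Masking alone is much more expensive.

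**Proposition 5.3.** *Fix $\alpha\in(0,1)$ and suppose that $Z/n\to\infty$. An informed defense that never flips and is $(r,\alpha)$-private, even for $r=0$, masks at least $(1-\alpha-o(1))Z$ responses in expectation.*

*Proof.* Consider the attacker who claims membership unless the Beacon answers "no" to an allele of the target. Its true positive rate is $1$, so its false positive rate must be at least $1-\alpha$.

Fix a small $\eta>0$. By (1), there is a constant $\eta'>0$ with $m\,\nu([0,\eta'/n])\le\eta Z/2$. With probability $1-o(1)$, at most $\eta Z$ SNVs have $p_j\le\eta'/n$, and at least $(1-\eta)Z$ have $x_j=0$.

On this event, suppose that fewer than $(1-3\eta)Z$ responses are masked. Then at least $\eta Z$ unmasked negative responses have $p_j>\eta'/n$. A fresh target is therefore claimed with probability at most $e^{-\eta\eta'Z/n}=o(1)$. Hence at least $(1-3\eta)Z$ responses are masked with probability at least $1-\alpha-o(1)$. Let $\eta\to0$. ∎

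In the setting of Theorem 4.2 with bounded $r$, masking thus costs at least a factor of order $\sqrt{n\log n}$ more than flipping.

## 6 The Online Setting

### 6.1 A Moment-Matching Defense

The defense uses a *protected group* of $n_1$ members and a disjoint *calibration group* of $n_2$ genomes. A defender with controls protects all of $B$ and calibrates on the controls. An unaided defender calibrates on $\lfloor\alpha n/2\rfloor$ members, chosen in advance, and protects the rest. In both cases $n\le n_1+n_2$ and $\kappa n\le n_1,n_2\le n$ for a fixed $\kappa>0$.

Consider one SNV and drop the index $j$. Let $N$ and $H$ be the carrier counts in the two groups, and put $\xi=N/n_1-p$. A *flip rule* is a function $w(N,H)\in[0,1]$ with $w(0,\cdot)=0$. The defense turns a "yes" into a "no" with probability $w(N,H)$.

By symmetry within the protected group, for a protected member $i$ and any polynomial $Q$,
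$$\mathbb E\big[(d_i-p)\mathbf 1\{\tilde x=0\}Q(p)\big]=\mathbb E[w\,\xi\,Q(p)]-\mathbb E[p(1-p)^nQ(p)].\tag{3}$$
The last term is the evidence carried by truthful negative responses. We cancel it for all $Q$ of degree at most $D$, where $D$ is now a parameter of the defense, by solving
$$\min_w\ \mathbb E[w]\quad\text{subject to}\quad\mathbb E[w\,\xi\,p^l]=\mathbb E[p^{l+1}(1-p)^n],\qquad l=0,\dots,D.\tag{4}$$
This is a linear program in the $O(n^2)$ values of $w$. Its coefficients are determined by moments of $\nu$, so it can be solved before any data are seen.

> **Algorithm 2: Moment-Matching Beacon**
>
> **Initialization:** Compute an optimal solution $w$ of (4).
>
> **On query $j$:** If $j$ was asked before, repeat the earlier response. Otherwise, if $x_j=0$, answer "no". If $x_j=1$, compute the counts $N,H$ at SNV $j$ and answer "no" with probability $w(N,H)$, and "yes" otherwise.

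Every "yes" given by this Beacon is true. The main difficulty is to show that (4) has a cheap solution, or any solution at all.

**Proposition 6.1.** *There is $c_0>0$ such that, for $1\le D\le c_0\sqrt n$, program (4) is feasible and has value at most $Cn^{-a}\Phi(D^2/n)$.*

The proof is in Appendix C. We now deduce privacy.

**Theorem 6.2.** *Let $m\ge n$, $1\le r<\infty$ and $D=\min\{r,\lceil3\sqrt{r\log m}\rceil\}$, and suppose that $D\le c_0\sqrt n$. Then Algorithm 2 has $\mathbb E|F|\le CZ\Phi(\rho/n)$. No attacker with a panel of size $r$ distinguishes a protected member from a fresh target with advantage above $1/m$. If $D=r$, the advantage is zero.*

*Proof.* Since $D^2\asymp\rho$, the bound on $\mathbb E|F|$ follows from Proposition 6.1.

At one SNV the attacker sees the target's bit $g$, the panel's bits $v\in\{0,1\}^r$, and $\tilde x$. Compare the law of $(g,v,\tilde x)$ for a protected member $i$ with its law for a fresh target. The two laws have the same marginal on $(g,v)$ and the same marginal on $(v,\tilde x)$. For each $v$, their four differences therefore equal $\pm\delta(v)$, where
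$$\delta(v)=\mathbb E\big[(d_i-p)\mathbf 1\{\tilde x=0\}\Pr(v\mid p)\big].$$
The total variation distance is $2\sum_v|\delta(v)|$. This is twice the left side of (3) for
$$Q(p)=\sum_v\operatorname{sign}(\delta(v))\Pr(v\mid p).$$

The polynomial $Q$ has degree at most $r$, so the distance is zero if $D=r$. Otherwise, Lemma A.2 approximates $Q$ on $[0,1]$ by a polynomial of degree at most $D$, with error at most $2re^{-D^2/(2r)}\le2m^{-7/2}$. Here we used $r\le D^2\le m$. Since (3) vanishes for the approximating polynomial, the distance at one SNV is at most $4m^{-7/2}$. The $m$ SNVs are independent, so the total distance is at most $4m^{-5/2}\le1/m$. ∎

*Proof of the upper bound in Theorem 4.2.* It suffices to treat the unaided defender. Take $D$ as in Theorem 6.2. If $D\le c_0\sqrt n$, use Algorithm 2. A random member is unprotected with probability at most $\alpha/2$, so the advantage is at most $\alpha/2+1/m\le\alpha$. If $D>c_0\sqrt n$, then $\rho\ge cn$, and always answering "yes" costs $Z\le CZ\Phi(\rho/n)$. ∎

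With controls and $r=o(\sqrt n)$, we may take $D=r$ whatever the value of $m$. The same proof then gives *zero* advantage against every member, with $o(Z)$ flips. An unaided defender cannot in general achieve this, as a standard fingerprinting calculation for Beta priors shows (cf. [15]).

**Proposition 6.3.** *If $\nu=\mathrm{Beta}(a,b)$, every unaided $(r,0)$-private defense has $\mathbb E|F|\ge\min\{1,a/b\}Z$.*

*Proof.* Zero advantage forces $\mathbb E[(N_j/n-p_j)\mathbf 1\{\tilde x_j=0\}]=0$ for every $j$. Given the members' genomes, $\tilde x$ is independent of $p_j$, and $N_j/n-p_j$ has mean $((a+b)N_j/n-a)/(n+a+b)$. The numerator is $-a$ when $N_j=0$ and is always at most $b$. Hence
$$a\Pr(x_j=0,\tilde x_j=0)\le b\Pr(x_j=1,\tilde x_j=0).$$
It follows that $\Pr(j\in F)\ge\min\{1,a/b\}\Pr(x_j=0)$. ∎

### 6.2 Attacks on Several Targets

An attacker who harvests data may hold many genomes without knowing which of them belong to members. Such an attacker can use correlations between members, which (4) does not control. Cancelling a bounded number of higher-order correlations solves this problem, at an extra cost of at most a factor $O(\sqrt{\log n})$.

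**Theorem 6.4.** *Fix $\varepsilon\in(0,1)$, and let $n\le m\le n^{1/\varepsilon}$ and $1\le r\le n^{1-\varepsilon}$. There is a defense with controls that treats each SNV separately, flips only positive responses, and has $\mathbb E|F|\le CZ\sqrt{\rho/n}$, with the following guarantee. Consider a list of $r+1$ genomes in which any prescribed positions hold prescribed distinct members and the other positions hold fresh genomes. The joint law of the list and $\tilde x$ is within total variation distance $1/m$ of its law when all $r+1$ genomes are fresh.*

The proof is in Appendix D.

## 7 Related Work

**Attacks on Shared Genomic Data:** Homer et al. [8] demonstrated membership inference from allele frequencies, and Sankararaman et al. [13] analyzed its power. Beacon attacks were introduced in [14] and strengthened using allele frequencies [11] and correlations between SNVs [18]. Ghasemian et al. [6] study the role of auxiliary genomic data empirically.

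The closest theoretical work concerns the release of means. Dwork et al. [4] trace individuals from arbitrarily distorted, but still accurate, marginals, using as little as one reference sample. Our comparison statistic is theirs, and our bound for $r=\infty$ is in the spirit of their result. Haghifam, Smith and Ullman [7] ask how many reference samples an attack needs, and prove bounds for noisy Gaussian means. Neither work bounds the number of Beacon responses that must change.

**Defenses for Beacons:** Earlier defenses use random flipping [11], strategic flipping [19] and differential privacy [3, 5]. The optimization framework of [16], extended to masking in [17], is our starting point. Its adaptive defense already uses a cohort of non-members to choose flips. Zhang et al. [21] train defenses against Bayesian attackers in a game-theoretic model. Releases that are exactly independent of each individual record were studied by Rassouli, Rosas and Gündüz [12]. To our knowledge, no published work gives matching bounds on the number of flips against all attacks as a function of the panel size.

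**Polynomial Methods:** The scale $\min\{r,\sqrt{r\log m}\}$ appears in the work of Vinayak et al. [20] on estimating a distribution of coin biases from $r$ tosses of each of $m$ coins. Their proofs use polynomial approximation and moment matching. Our Lemma A.1 is a variance version of their bound on Bernstein coefficients. Lemma A.2 is of the same type as the Newman–Rivlin approximation of monomials [10]. Lemma A.3 uses the localization of weighted polynomials, an idea developed by Mhaskar and Saff [9].

## 8 Discussion and Limitations

We determined the order of the number of flips that a Beacon needs against all membership inference attacks, for independent SNVs and $m\ge n^{a+3/2+\gamma}$. The result addresses both concerns raised in [16]. Defenses with very few flips can indeed be defeated by other attacks, and masking is polynomially more expensive than flipping when the panel is small. It also shows that a nearly truthful private Beacon is possible exactly when the attacker's reference data are scarce.

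The analysis has several limitations. First, it assumes independent SNVs, unrelated individuals and no sequencing error. Linkage disequilibrium gives an attacker information that our defense does not account for. Second, the defense needs the spectrum exactly, as well as an upper bound on $r$. Its guarantee is averaged over the population model, and it assumes that the attacker learns about individual frequencies only from the genomes it holds and from the Beacon. If accurate frequencies for the population are public, the relevant case is $r=\infty$, where our result is negative. Third, the calibration group is not protected. Fourth, the lower bound for finite $r$ uses a panel that the defender has not seen. Finally, the results are asymptotic. We have not optimized the constants or evaluated the algorithms on data.

## References

1. P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
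2. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
3. H. Cho, S. Simmons, R. Kim and B. Berger. Privacy-preserving biomedical database queries with optimal privacy-utility trade-offs. *Cell Systems*, 2020.
4. C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
5. C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
6. M. Ghasemian, L. Hammond Gerido and E. Ayday. Quantifying membership inference risks in genomic data sharing: The role of attacker's auxiliary information. arXiv:2611.18909, 2026.
7. M. Haghifam, A. Smith and J. Ullman. The sample complexity of membership inference and privacy auditing. arXiv:2508.19458, 2025.
8. N. Homer et al. Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. *PLoS Genetics*, 2008.
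9. H. N. Mhaskar and E. B. Saff. Where does the sup norm of a weighted polynomial live? *Constructive Approximation*, 1985.
10. D. J. Newman and T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae*, 1976.
11. J. L. Raisaro et al. Addressing Beacon re-identification attacks: Quantification and mitigation of privacy risks. *JAMIA*, 2017.
12. B. Rassouli, F. E. Rosas and D. Gündüz. Data disclosure under perfect sample privacy. *IEEE Transactions on Information Forensics and Security*, 2020.
13. S. Sankararaman, G. Obozinski, M. I. Jordan and E. Halperin. Genomic privacy and limits of individual detection in a pool. *Nature Genetics*, 2009.
14. S. S. Shringarpure and C. D. Bustamante. Privacy risks from genomic data-sharing beacons. *American Journal of Human Genetics*, 2015.
15. T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.
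16. R. Venkatesaramani, Z. Wan, B. A. Malin and Y. Vorobeychik. Defending against membership inference attacks on Beacon services. arXiv:2112.13301, 2021.
17. R. Venkatesaramani, Z. Wan, B. A. Malin and Y. Vorobeychik. Enabling tradeoffs in privacy and utility in genomic data Beacons and summary statistics. *Genome Research*, 2023.
18. N. von Thenen, E. Ayday and A. E. Cicek. Re-identification of individuals in genomic data-sharing beacons via allele inference. *Bioinformatics*, 2019.
19. Z. Wan, Y. Vorobeychik, M. Kantarcioglu and B. Malin. Controlling the signal: Practical privacy protection of genomic data sharing through Beacon services. *BMC Medical Genomics*, 2017.
20. R. K. Vinayak, W. Kong, G. Valiant and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
21. T. Zhang, R. Venkatesaramani, R. K. De, B. A. Malin and Y. Vorobeychik. Bayes-Nash generative privacy against membership inference attacks. arXiv:2410.07414, 2024.

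## Appendix

### A Three Lemmas on Polynomials

We use the standard Chernoff and Hoeffding bounds [2], and the following bounds on the Kullback–Leibler divergence between Bernoulli distributions:
$$(\sqrt\tau-\sqrt p)^2\le\mathrm{KL}(\tau\|p)\le\frac{(\tau-p)^2}{p(1-p)}.\tag{5}$$

We also use two classical inequalities of Bernstein [1]. Let $f$ be a real polynomial of degree at most $k$ with $|f|\le1$ on $[-1,1]$. Then
$$|f'(u)|\le\frac{k}{\sqrt{1-u^2}}\quad(|u|<1),\qquad |f(\cos t)|\le e^{k|\operatorname{Im}t|}\quad(t\in\mathbb C).\tag{6}$$
The second implies $|f(u)|\le(2|u|)^k$ for real $|u|\ge1$. Finally, if $q=(1-\cos t)/2$ with $t\in\mathbb C$, then
$$|q|+|1-q|=\cosh(\operatorname{Im}t).\tag{7}$$

**Lemma A.1.** *Let $P$ be a real polynomial of degree $k$, with $1\le k\le s$ and $|P|\le1$ on $[0,1]$. If $z\sim\mathrm{Bin}(s,p)$, then $\mathbb E\hat P(z)^2\le\exp(e^2k^2/s)$.*

*Proof.* By continuity we may assume $0<p<1$. Put $\sigma=\sqrt{p(1-p)}$, and write $z$ as a sum of $s$ independent bits $b_i$. Expand the symmetric function $\hat P(z)$ in an orthonormal basis:
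$$\hat P(z)=\sum_lc_l\sum_{|J|=l}\prod_{i\in J}\frac{b_i-p}\sigma.$$
Taking expectations with bits of mean $p+\sigma y$ gives $P(p+\sigma y)=\sum_la_ly^l$, where $a_l=c_l\binom sl$. Hence $\mathbb E\hat P(z)^2=\sum_la_l^2/\binom sl$.

For complex $y$ we have $|p+\sigma y|\le p+\sigma\operatorname{Re}y+\sigma^2|y|^2/(2p)$, and similarly for $|1-p-\sigma y|$. So $q=p+\sigma y$ satisfies
$$|q|+|1-q|\le1+|y|^2/2\le\cosh|y|.$$
By (6) and (7), $|P(p+\sigma y)|\le e^{k|y|}$. Cauchy's estimate on $|y|=l/k$ gives $|a_l|\le(ek/l)^l$ for $l\ge1$, and $|a_0|\le1$. Since $\binom sl\ge(s/l)^l$, we get $a_l^2/\binom sl\le(e^2k^2/s)^l/l!$. Sum over $l$. ∎

**Lemma A.2.** *Let $\varphi:\{0,1\}^r\to[-1,1]$, and let $Q(p)$ be its mean under independent Bernoulli$(p)$ bits. For every $D\ge1$, some polynomial of degree at most $D$ is within $2re^{-D^2/(2r)}$ of $Q$ on $[0,1]$.*

*Proof.* For complex $q$ we have $|Q(q)|\le(|q|+|1-q|)^r$. Write $Q((1-\cos t)/2)=\sum_{|l|\le r}c_le^{ilt}$, where $c_l=c_{-l}$. By (7), this function is bounded by $e^{ry^2/2}$ when $|\operatorname{Im}t|=y$. Shifting the contour in the formula for $c_l$ to $y=|l|/r$ gives $|c_l|\le e^{-l^2/(2r)}$. Discard the at most $2r$ terms with $|l|>D$. ∎

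The last lemma finds a point near the origin at which a family of polynomials is large and changes slowly.

**Lemma A.3.** *Fix $u_0\in(0,1]$. There is a constant $K$ with the following property. Let $f_1,\dots,f_L$ be real polynomials of degree at most $k$, where $k\ge1$. Suppose that each is even or odd and that they are not all zero. Then there is $u_*\in[0,u_0]$ such that $M=\max_l|f_l(u_*)|$ is positive and, for all $l$ and all $u\in[0,1]$,*
$$|f_l(u)|\le Me^{Kku},\qquad|f_l(u)-f_l(u_*)|\le M\big(e^{Kk|u-u_*|}-1\big).$$

*Proof.* Choose an integer $b$ with $\big((1-u_0^2/4)/(1-u_0^2/16)\big)^b<u_0/8$, and put $\omega(u)=(1-u^2/4)^{bk}$. Let $u_*$ maximize $\max_l|f_l|\,\omega$ on $[-2,2]$. By parity we may take $u_*\ge0$. By (6),
$$\max_{|u|\le2}|f_l(u)|\le(8/u_0)^k\max_{|u|\le u_0/2}|f_l(u)|,$$
so the choice of $b$ forces $u_*\le u_0$.

On $[0,1]$ we have $|\omega'/\omega|\le bk$. Therefore
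$$|f_l(u)|\le M\frac{\omega(u_*)}{\omega(u)}\le M\min\{e^{bku},\ e^{bk|u-u_*|}\}.$$
Applying (6) to $f_l\omega$ on $[-2,2]$ gives $|(f_l\omega)'|\le(2b+1)kM\omega(u_*)$ on $[0,1]$. It follows that $|f_l'(u)|\le(3b+1)kMe^{bk|u-u_*|}$. Integrate, and take $K=3b+1$. ∎

### B Proof of Theorem 5.1

**False positives.** Suppose that $g$ is fresh. Condition on the frequencies, on $\tilde x$, on the weights $W_j$, and on the set $\{j:g_j\ne g_j'\}$. The signs of the nonzero $Y_j$ are then independent and uniform. By Hoeffding's inequality, the attack claims membership with probability at most $1/m$.

**The weights.** Put $Q(p)=P(p)(1-p)^s$. By Lemma A.1 and the choice of $D$,
$$\mathbb E[W_j\mid p_j]=Q(p_j),\qquad\mathbb E[W_j^2\mid p_j]\le m^{\beta/2}(1-p_j)^s.\tag{8}$$
When $D=1$ this is immediate, because $\hat P=1$. The definition of $P$ gives
$$0\le Q(p)\le\frac1{\max\{1,D^2p\}},\qquad Q(p)\ge\frac15\quad\text{for }p\le\frac1n.\tag{9}$$
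For the last bound, write $p=\sin^2t$ with $t\in[0,\pi/2]$. Then $Dt\le\pi/2$, so $P(p)\ge4/\pi^2$. Also $(1-p)^s\ge1/2$, since $s\le n/2$. Finally, the assumption on $m$ gives
$$Z\ge cn^{3/2}m^\beta.\tag{10}$$

**Typical datasets.** For a suitable constant $c_1>0$, the following hold with probability $1-o(1)$.

- (E1) At least $c_1Z$ SNVs have $N_j=0$ and $p_j\in[1/(2n),1/n]$.
- (E2) $N_j\le2np_j+2\log m$ for every $j$.
- (E3) $\sum_{j:N_j=0}p_j\le(Z/n)\log m$.

Indeed, the count in (E1) is binomial with mean at least $cZ$, by (2). Property (E2) follows from $\mathbb E[e^{N_j}\mid p_j]\le e^{2np_j}$ and a union bound. The sum in (E3) has mean at most $CZ/n$, so Markov's inequality applies.

Let $\eta=\varepsilon c_1/240$. For $A\subseteq B$, put $V_j^A=Q(p_j)\sum_{i\in A}(d_{ij}-p_j)$. We claim that, for a large constant $C_1$ and $\theta=C_1/\Phi(D^2/n)$, the following also holds with probability $1-o(1)$.

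- (E4) $\sum_j(V_j^A-\theta)_+\le\eta Z$ for every $A\subseteq B$.

To prove the claim, put $\Lambda=\log(en/D^2)\ge1$ and $\lambda=D\sqrt{\Lambda/n}$. Then $D/\sqrt n\le\lambda\le1$ and $\lambda\theta=C_1\Lambda$. Fix $A$ and $j$, and write $V=V_j^A$, $p=p_j$ and $v=\max\{1,D^2p\}$.

A Bernoulli$(p)$ variable $b$ satisfies $\mathbb Ee^{h(b-p)}\le e^{ph^2}$ for $0\le h\le1$. Since $\lambda vQ(p)\le\lambda$ by (9),
$$\mathbb E[e^{\lambda vV}\mid p]\le e^{np\lambda^2}\le e^{\Lambda v}.$$
Using $e^{\lambda(V-\theta)_+}\le1+e^{\lambda v(V-\theta)}$ and (2), we obtain
$$\mathbb Ee^{\lambda(V-\theta)_+}-1\le\mathbb Ee^{-(C_1-1)\Lambda v}\le e^{-(C_1-2)\Lambda}\,\mathbb Ee^{-D^2p}\le Ce^{-(C_1-a-3)}n^{-a}\frac{D^2}n.$$
For large $C_1$, the right side is at most $\lambda\eta Z/(2m)$. The SNVs are independent, so (E4) fails for a given $A$ with probability at most $e^{-\lambda\eta Z/2}$. By (10), $\lambda Z\ge cnm^\beta$. A union bound over the $2^n$ sets $A$ proves the claim.

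**The members' expected scores.** Recall that $D^2\asymp\rho$. If the constant $c$ in the theorem is small enough, Markov's inequality shows that, with probability at least $1-\varepsilon/3$,
$$|F|\le\min\{1,\ c_1/2,\ \eta/C_1\}\,Z\,\Phi(D^2/n).\tag{11}$$
Fix frequencies, members and responses that satisfy (E1)–(E4) and (11). For a given target $i\in B$, only the panel remains random, and the $Y_j$ are independent. Their sum has mean
$$\mu_i=\sum_{j:\,x_j=\tilde x_j=0}p_jQ(p_j)-R_i,\qquad R_i=\sum_{j\in F:\,x_j=1}(d_{ij}-p_j)Q(p_j).$$
At least $c_1Z/2$ of the SNVs in (E1) are not flipped. By (9), the first sum is therefore at least $c_1Z/(20n)$.

Now apply (E4) to $A=\{i:R_i>0\}$. It gives
$$\sum_{i\in A}R_i=\sum_{j\in F:\,x_j=1}V_j^A\le|F|\theta+\eta Z\le2\eta Z.$$
Put $\mu=c_1Z/(40n)$. At most $2\eta Z/\mu=\varepsilon n/3$ members have $R_i>\mu$. All other members have $\mu_i\ge\mu$.

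**Fluctuations.** Let $v_i=\mathbb E\sum_jY_j^2$ when the target is $i$. By (8),
$$v_i\le m^{\beta/2}\sum_{j:\,\tilde x_j=0}(p_j+d_{ij})(1-p_j)^s.$$
Average over $i$, and use (E2), (E3) and $p(1-p)^s\le1/(s+1)$. This gives
$$\frac1n\sum_iv_i\le m^{\beta/2}\left[\frac{Z\log m}n+|F|\Big(\frac3{s+1}+\frac{2\log m}n\Big)\right]\le\frac{6m^{\beta/2}Z\log m}{\sqrt n}.$$
The last step uses $|F|\le ZD/\sqrt n$ and $D\le\min\{s+1,\sqrt n\}$.

A member with $\mu_i\ge\mu$ is missed only if $\sum_jY_j\le\mu/2$ or $2\log m\sum_jY_j^2\ge\mu^2/4$. By the inequalities of Chebyshev and Markov, this has probability at most $12v_i\log m/\mu^2$. By (10), the average of this bound over $i$ is at most $Cm^{-\beta/2}\log^2m=o(1)$. The true positive rate is therefore at least $1-2\varepsilon/3-o(1)$. ∎

### C Proof of Proposition 6.1

Put $n_+=n_1+n_2$ and $\tau=(N+H)/n_+$. We first record two probability estimates.

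**Lemma C.1.** *If $0<\tau\le p_0/4$, then $X=\sqrt n\,|\sqrt p-\sqrt\tau|$ satisfies $\mathbb E[e^{3X}\mid N,H]\le C$.*

*Proof.* The posterior law of $p$ is proportional to $e^{-n_+\mathrm{KL}(\tau\|p)}\nu(dp)$. Put $y=\sqrt{n_+p}$ and $y_0=\sqrt{n_+\tau}\ge1$, so that $X\le|y-y_0|$. For $p\le p_0$, the density of $\nu$ in the variable $y$ is of order $n^{-a}y^{2a-1}$.

If $y\in[y_0,y_0+1]$, then $p\le4\tau\le p_0$, and (5) gives $n_+\mathrm{KL}(\tau\|p)\le8$. The normalizing constant is thus at least $cn^{-a}y_0^{2a-1}$. By (5) again, the range $p\le p_0$ contributes at most
$$Cn^{-a}\int_0^\infty y^{2a-1}e^{3|y-y_0|-(y-y_0)^2}\,dy\le Cn^{-a}y_0^{2a-1}$$
to the unnormalized expectation. For $p>p_0$ we have $|y-y_0|\ge c\sqrt n$, so this range contributes at most $Ce^{-cn}$. ∎

**Lemma C.2.** *Let $S\sim\mathrm{Bin}(k,p)$ with $p\le1/2$, and let $1\le t\le\sqrt{kp}/4$. For each sign $\sigma$, the event $\sigma(S-kp)\in[t\sqrt{kp},\,2t\sqrt{kp}]$ has probability at least $ce^{-8t^2}$.*

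*Proof.* The event contains at least $\sqrt{kp}/2$ values $v$, all in $[kp/2,3kp/2]$. By Stirling's formula, each has probability at least $cv^{-1/2}e^{-k\,\mathrm{KL}(v/k\|p)}$. By (5), $k\,\mathrm{KL}(v/k\|p)\le8t^2$. ∎

**Reduction to one polynomial.** Let $\mathcal W$ be the set of flip rules with $\mathbb E[w]\le C_2n^{-a}\Phi(D^2/n)$, where $C_2$ is a large constant. The vectors $(\mathbb E[w\xi p^l])_{l\le D}$ with $w\in\mathcal W$ form a compact convex set. By the separating hyperplane theorem, it suffices to find, for each nonzero real polynomial $Q$ of degree at most $D$, a rule $w\in\mathcal W$ with
$$\mathbb E[w\,\xi\,Q(p)]\ge\mathbb E[p(1-p)^nQ(p)].\tag{12}$$

Apply Lemma A.3 to the single polynomial $Q(u^2)$, with $k=2D$ and $u_0=\sqrt{p_0}/8$. Rescale $Q$ by a positive factor so that $\sigma=Q(u_*^2)$ equals $\pm1$. Since $2KD\sqrt p\le np/2+2K^2D^2/n$, the lemma and (2) give
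$$\mathbb E[p(1-p)^nQ(p)]\le\mathbb E\big[pe^{-np+2KD\sqrt p}\big]\le C_3n^{-a-1}.\tag{13}$$

**The event on which we flip.** Set
$$R=\frac{\sqrt n}D,\qquad\Delta=\frac\eta D,\qquad u_1=u_*+\Delta,\qquad A=\kappa\sqrt{\frac{\log R}{128}}.$$
We first fix a small constant $\eta>0$. We then take $c_0$ so small that $R\ge1/c_0$ and $A$ are as large as needed. None of these choices depends on $Q$. In particular, $u_1\ge\Delta=\eta R/\sqrt n\ge1/\sqrt n$. Define
$$\mathcal E=\Big\{N\ge1,\quad\sqrt\tau\in[u_1,u_1+3\Delta],\quad\sigma\Big(\frac N{n_1}-\tau\Big)\ge\frac{Au_1}{\sqrt n}\Big\}.$$
This event depends only on $(N,H)$.

**The gain from one flip.** Fix $(N,H)\in\mathcal E$. For small $\eta$, Lemma C.1 applies. We have $|\sqrt p-u_*|\le4\Delta+X/\sqrt n$. With $h=\max\{8K\eta,\ 2K/R\}\le1$, Lemma A.3 gives
$$|Q(p)-\sigma|\le e^{h(1+X)}-1\le he^{1+X},\qquad|Q(p)|\le e^{1+X}.$$
If $h$ is small enough, Lemma C.1 yields $\sigma\,\mathbb E[Q(p)\mid N,H]\ge1/2$. Since $\sqrt\tau\le4u_1$, we also have $|\tau-p|\le X(8+X)u_1/\sqrt n$. Writing $\xi=(N/n_1-\tau)+(\tau-p)$ and using Lemma C.1 once more, we get
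$$\mathbb E[\xi Q(p)\mid N,H]\ge\Big(\frac A2-C\Big)\frac{u_1}{\sqrt n}\ge\frac{Au_1}{4\sqrt n}.\tag{14}$$

**The probability of the event.** By (1), $\sqrt p\in[u_1+\Delta,u_1+2\Delta]$ with probability at least $c\Delta u_1^{2a-1}$. Condition on such a $p$, and put $t=4A/\kappa$, so that $e^{-8t^2}=1/R$. Since $\sqrt{n_1p}\ge\sqrt\kappa\,\eta R$, Lemma C.2 applies to $N$ for large $R$. Together with Chebyshev's inequality for $H$, it shows that with probability at least $c/R$,
$$\sigma\Big(\frac N{n_1}-p\Big)\in\Big[t\sqrt{\frac p{n_1}},\ 2t\sqrt{\frac p{n_1}}\Big],\qquad\Big|\frac H{n_2}-p\Big|\le2\sqrt{\frac p{n_2}}.$$

These inequalities imply the three conditions in $\mathcal E$. First, $N\ge n_1p/2>0$. Second, $|\sqrt\tau-\sqrt p|\le|\tau-p|/\sqrt p\le CA/\sqrt n\le\Delta$. Third,
$$\sigma\Big(\frac N{n_1}-\tau\Big)=\frac{n_2}{n_+}\,\sigma\Big(\frac N{n_1}-\frac H{n_2}\Big)\ge\frac\kappa2\Big(t-\frac2{\sqrt\kappa}\Big)\sqrt{\frac pn}\ge\frac{Au_1}{\sqrt n}.$$
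Hence $\Pr(\mathcal E)\ge c\Delta u_1^{2a-1}/R\ge cu_1^{2a-1}/\sqrt n$.

**The flip rule.** For large $A$, the last bound gives
$$\Pr(\mathcal E)\frac{Au_1}{4\sqrt n}\ge\frac{cAu_1^{2a}}n\ge cAn^{-a-1}\ge C_3n^{-a-1}.$$
We may therefore choose $\zeta\in[0,1]$ with $\zeta\Pr(\mathcal E)Au_1/(4\sqrt n)=C_3n^{-a-1}$. By (13) and (14), the rule $w=\zeta\mathbf 1_{\mathcal E}$ satisfies (12). Its cost is
$$\mathbb E[w]=\frac{4C_3n^{-a-1/2}}{Au_1}\le\frac{4C_3}\eta\cdot\frac{n^{-a}D}{A\sqrt n}\le C_2n^{-a}\Phi(D^2/n),$$
because $A^2\asymp\log(en/D^2)$. Thus $w\in\mathcal W$. ∎

### D Proof of Theorem 6.4

Set $L=\lceil8/\varepsilon^2\rceil$ and $D=\min\{r,\lceil\sqrt{(2L+10)r\log m}\rceil\}$. Then $D^2\asymp\rho$ and $n/D^2\ge n^{\varepsilon/2}$.

Consider one SNV. Let $N$ be the carrier count among all $n$ members. Let $H$ and $U$ be the counts in two disjoint groups of $h=\lfloor n/2\rfloor$ controls. Define
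$$\chi_l=\binom nl^{-1}\sum_{J\subseteq B,\,|J|=l}\ \prod_{i\in J}(d_i-p).$$
This is a function of $N$ and $p$, and $|\chi_l|\le1$. We will find a flip rule $w(N,H,U)$ that vanishes for $N=0$, has $\mathbb E[w]\le Cn^{-a}D/\sqrt n$, and satisfies
$$\mathbb E\big[(\mathbf 1\{N=0\}+w)\,\chi_l\,Q(p)\big]=0\qquad\text{for }1\le l\le L,\ \deg Q\le D.\tag{15}$$
Applying it independently at each SNV gives the stated number of flips.

**Condition (15) implies privacy.** Let $S$ be the set of members in the list. Take any $[0,1]$-valued test of the list's bits and $\tilde x$ at one SNV. Let $\varphi\in[-1,1]$ be its value at $\tilde x=0$ minus its value at $\tilde x=1$, as a function of the list's bits. The list alone has the same law in both cases, so the expectations of the test differ by
$$\mathbb E\big[\mathbf 1\{\tilde x=0\}(\varphi-\mathbb E[\varphi\mid p])\big]=\sum_{\emptyset\ne J\subseteq S}\mathbb E\Big[\mathbf 1\{\tilde x=0\}\,Q_J(p)\prod_{i\in J}(d_i-p)\Big].$$
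Here we averaged over the fresh genomes and expanded in the members' bits. The coefficient $Q_J(p)$ is the mean of the iterated difference of $\varphi$ in the coordinates $J$. That difference is bounded by $2^{|J|}$ and depends on at most $r$ bits.

For $|J|\le L$, symmetry lets us replace the product by $\chi_{|J|}$. By (15), the term vanishes if $D=r$. Otherwise, (15) and Lemma A.2 bound it by $2^{L+1}rm^{-L-5}$. There are at most $(r+2)^L$ such terms, so they total at most $Cm^{-4}$.

For $|J|>L$, condition on $p$ and use the orthonormal basis of normalized products $\prod_{i\in J}(d_i-p)$. The probability that $\tilde x=0$, as a function of the members' bits, is symmetric and has $L^2$ norm at most $1$. By symmetry, the sets $J\subseteq S$ carry at most a fraction $((r+1)/n)^l$ of its squared coefficients of order $l$. By the Cauchy–Schwarz inequality, these terms total at most $((r+1)/n)^{L/2}\le Cm^{-4}$.

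Summing over the $m$ independent SNVs bounds the total variation distance by $Cm^{-3}\le1/m$.

**Reduction to one family of polynomials.** We use separation as in Appendix C. Let $Q_1,\dots,Q_L$ have degree at most $D$ and not all be zero, and put $G=\sum_l\chi_lQ_l(p)$. It suffices to find a rule of the stated cost with $\mathbb E[wG]\ge|\mathbb E[\mathbf 1\{N=0\}G]|$.

Define $f_l(u)=n^{-l/2}u^{l-1}Q_l(u^2)$ and $\bar\chi_l=(n/p)^{l/2}\chi_l$. Then
$$G=\sqrt p\sum_lf_l(\sqrt p)\,\bar\chi_l,\qquad\mathbb E[\bar\chi_l^2\mid p]=\frac{n^l(1-p)^l}{\binom nl}\le C.$$
Apply Lemma A.3 with $k=2D+L$ and $u_0=\sqrt{p_0}/8$. Rescale so that $M=1$, and choose $l_*$ with $\sigma=f_{l_*}(u_*)=\pm1$. When $N=0$ we have $|\bar\chi_l|=(np)^{l/2}$. As in (13), it follows that
$$|\mathbb E[\mathbf 1\{N=0\}G]|\le Cn^{-a-1/2}.\tag{16}$$

**Selecting one order.** Let $\mathrm{He}_l$ be the monic Hermite polynomials and let $Y$ be standard normal. Since $\mathrm{He}_1,\dots,\mathrm{He}_L$ are linearly independent, the map $\psi\mapsto(\mathbb E[\psi(Y)\mathrm{He}_l(Y)])_{1\le l\le L}$ sends the bounded continuous functions onto $\mathbb R^L$. It sends constants to zero. So there is a continuous $\psi:\mathbb R\to[0,1]$ with
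$$\mathbb E[\psi(Y)\mathrm{He}_l(Y)]=c_2\,\sigma\,\mathbf 1\{l=l_*\},\qquad1\le l\le L,$$
where $c_2>0$ depends only on $L$. We fix one such $\psi$ for each of the $2L$ pairs $(l_*,\sigma)$.

Put $\tau=(N+H)/(n+h)$ and
$$X=\frac{N-np}{\sqrt{np(1-p)}},\qquad\Xi=\frac{N/n-H/h}{\sqrt{\tau(1-\tau)(1/n+1/h)}},$$
with $\Xi=0$ if $\tau\in\{0,1\}$. Consider any sequence with $p\le1/2$ and $np\to\infty$. By the central limit theorem, $(X,\Xi)$ converges in law to a standard normal pair with correlation $3^{-1/2}$.

Moreover, $(1-p)^{-l/2}\bar\chi_l-\mathrm{He}_l(X)\to0$ in probability. To see this, note that $\binom nl\chi_l$ is the coefficient of $z^l$ in $(1+z(1-p))^N(1-zp)^{n-N}$. For $z=y/\sqrt{np(1-p)}$, this function equals $e^{yX-y^2/2}+o(1)$, uniformly for bounded $X$ and bounded complex $y$.

The bound on $\mathbb E[\bar\chi_l^2\mid p]$ gives uniform integrability. In the limiting normal pair, the conditional mean of $\mathrm{He}_l(X)$ given $\Xi$ is $3^{-l/2}\mathrm{He}_l(\Xi)$. Hence, along every such sequence,
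$$\mathbb E[\psi(\Xi)\mathbf 1\{N\ge1\}\bar\chi_l\mid p]=\Big(\frac{1-p}3\Big)^{l/2}c_2\,\sigma\,\mathbf 1\{l=l_*\}+o(1).\tag{17}$$

**Selecting the frequency.** Let $\Delta=\eta/D$ for a small constant $\eta>0$, and put $u_1=u_*+\Delta$. Define
$$I=[u_1-\Delta/2,\ u_1+4\Delta],\qquad\Gamma(p)=\mathbb E[\psi(\Xi)\mathbf 1\{N\ge1\}G\mid p].$$
By Lemma A.3, $|\Gamma(p)|\le Ce^{Kk|\sqrt p-u_*|}$ for all $p$. If $\sqrt p\in I$, then $np\ge n\Delta^2/4\to\infty$, so (17) holds uniformly on this range. For small $\eta$ we also have $|f_l(\sqrt p)-f_l(u_*)|\le1/2$ there. Therefore $\Gamma(p)\ge cu_1$ whenever $\sqrt p\in I$.

Let $\mathcal U$ be the event $\sqrt{U/h}\in[u_1,u_1+3\Delta]$, which is independent of $(N,H)$ given $p$. Put $w_0=\mathbf 1_{\mathcal U}\,\psi(\Xi)\mathbf 1\{N\ge1\}$.

Suppose that $\sqrt p\notin I$, and let $y\ge\Delta/2$ be its distance from $[u_1,u_1+3\Delta]$. The Chernoff bound and (5) give $\Pr(\mathcal U\mid p)\le e^{-hy^2}$, while $|\sqrt p-u_*|\le9y$. Since $n/D^2\ge n^{\varepsilon/2}$, these frequencies contribute at most $C\exp(-cn^{\varepsilon/2})$ in absolute value to both $\mathbb E[w_0]$ and $\mathbb E[w_0G]$.

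If $\sqrt p\in[u_1+\Delta,u_1+2\Delta]$, the same Chernoff bound gives $\Pr(\mathcal U\mid p)\ge1/2$. By (1), this interval and $I$ each contain $\sqrt p$ with probability of order $q=\Delta u_1^{2a-1}\ge n^{-C}$. Consequently,
$$\mathbb E[w_0]\le Cq,\qquad\mathbb E[w_0G]\ge cqu_1\ge c\Delta^{2a+1}.$$

Since $\Delta\sqrt n\to\infty$, the last quantity exceeds the bound in (16) by a factor tending to infinity. We may therefore take $w=\zeta w_0$ with $\zeta=Cn^{-a-1/2}/(qu_1)\le1$. For a suitable $C$, this rule satisfies $\mathbb E[wG]\ge|\mathbb E[\mathbf 1\{N=0\}G]|$. Its cost is
$$\mathbb E[w]\le\frac{Cn^{-a-1/2}}{u_1}\le\frac{Cn^{-a}D}{\sqrt n},$$
as required. ∎
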